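# A NOTE ON THE STRONG CONSISTENCY OF THE MODAL INTERVAL

Claude

*Autonomous unpublished manuscript*

Among the intervals of length $2a_n$, choose one that holds the largest number of $n$ independent observations. Wegman (1971) showed that this interval converges almost surely to the mode of a possibly discontinuous or unbounded density, under a tail condition, if $a_n\to0$ more slowly than $(\log\log n/n)^{1/2}$. We give a short proof that replaces his use of the law of the iterated logarithm by one application of Markov's inequality, and that needs only $a_n\to0$ and $na_n/\log n\to\infty$. We assume that the density does not approach its modal height at a second point. Wegman's proof uses this too, and an example shows that his statement is false without it. The same argument covers distributions with a unique largest atom, for every $a_n\to0$.

*Keywords and phrases:* Mode, modal interval, strong consistency.

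**1. Introduction and review.** Chernoff (1964) proposed to estimate the mode by the center of the most populated interval of a given short length. Wegman (1971) proved strong consistency of this estimate for three kinds of distribution, and we keep his names for them.

A distribution is of *Type I* if it has a density $f$ with $f(x)<f(M)$ for all $x\ne M$, and $f$ is continuous from at least one side at $M$. It is of *Type II* if its density tends to infinity at $M$ from at least one side and has no other infinite discontinuity. It is of *Type III* if it has an atom at $M$ heavier than every other atom. In each case $M$ is the mode. (Wegman also asks for one-sided continuity at the other finite discontinuities and, for Type III, for isolated atoms and an absolutely continuous remainder. We shall need neither.)

The known proofs first show that the sample approximates the distribution uniformly, and then compare maximizers. Wegman takes the first step from the law of the iterated logarithm for $\sup_x|F_n(x)-F(x)|$, where $F_n$ is the empirical distribution function; see Smirnov (1944) and Chung (1949). For densities continuous near a well-separated mode, the weaker requirement $na_n/\log n\to\infty$ appears in Chernoff (1964) for weak consistency, and in Romano (1988) for strong consistency of kernel estimates. Chacón (2020) surveys this work.

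Closest to our lemma is a result of Pensia, Jog and Loh (2019, Lemmas 2 and 3). For symmetric unimodal densities, they show that the most populated interval has nearly maximal probability, by means of a uniform inequality of Vapnik–Chervonenkis type. Arias-Castro, Qiao and Zheng (2021) use Bernstein's inequality and a union bound for the fullest cell of a histogram, assuming compact support and a power-law peak.

In this note we dispense with uniform approximation. We slide the interval until it starts at an observation, which leaves only $n$ candidates. Each candidate is then compared directly with one fixed interval at the mode. The only probabilistic tools are Markov's inequality and the first Borel–Cantelli lemma.

The separate devices are known. Starting intervals at observations is standard for scan statistics (see, for instance, Ameen and Hajek (2026)), and Devroye (1979) and Abraham, Biau and Cadre (2003) seek the mode among the observations. The exponential bound for a difference of two counts is the method of Chernoff (1952); Arnal, Cabannes and Perchet (2024, Lemma 24) apply it to the mode of a discrete distribution. The concluding subsequence argument is a condensed form of Wegman's. What we contribute is their combination into a self-contained proof of his Theorems 2.1 and 2.2, the first with its tacit hypothesis written out as Condition 2 below.

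**2. Strong consistency.** Let $X_1,X_2,\cdots$ be independent with common distribution $P$, and let $a_n$ be positive constants tending to zero. Write $N(A)$ for the number of $X_1,\cdots,X_n$ in $A$. A *modal interval* $(l_n,r_n)$ is an open interval of length $2a_n$ that maximizes $N$. It may be chosen in any way; the exceptional null sets below do not depend on the choice.

For Type I put $m=f(M)$, and for Type II put $m=\infty$. In both cases $m>0$, and $f$ tends to $m$ at $M$ from at least one side. Let
$$\bar f(x)=\limsup_{y\to x,\ y\ne x}f(y),$$
which is the larger of $f(x-)$ and $f(x+)$ when these limits exist. For these two types we use two conditions.

CONDITION 1. There is a point $\alpha\ne M$ such that, whenever $b_k\to+\infty$ or $b_k\to-\infty$, and $0<h_k\to0$,
$$P(b_k,b_k+h_k)\le\max\{P(\alpha-h_k,\alpha),\,P(\alpha,\alpha+h_k)\}\qquad\text{for all large }k.$$

CONDITION 2. $\bar f(x)<m$ for every $x\neq M$.

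Condition 1 is implied by Wegman's condition of the same name, in which $\alpha$ is arbitrary and the inequality is strict. Condition 2 is not listed among his hypotheses, but his proof invokes it immediately after his display (2.3). For Type II it says only that the discontinuities away from $M$ are finite. For Type I it holds whenever $f$ is continuous, or merely upper semicontinuous, away from $M$. We show at the end that it cannot be omitted.

Let $\xi_n$ be the smallest of $X_1,\cdots,X_n$ lying in $(l_n,r_n)$, and put
$$V_n=[\xi_n,\xi_n+2a_n].$$
This interval contains every observation of the modal interval. Since $l_n$ and $r_n$ are within $2a_n$ of $\xi_n$, our task is to show that $\xi_n\to M$. The following lemma holds for every distribution $P$.

LEMMA 2.1. *Let $J_n$ be nonrandom open intervals of length $2a_n$ with $nP(J_n)/\log n\to\infty$. Then $\liminf P(V_n)/P(J_n)\ge1$ with probability one.*

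PROOF. Fix $0<s<1$ and $n$, and write $J=J_n$, $q=P(J)$ and $A_i=[X_i,X_i+2a_n]$. Let $B_i$ be the event that
$$P(A_i)\le s^2q\qquad\text{and}\qquad N(A_i)\ge N(J).$$
Now $V_n$ is one of $A_1,\cdots,A_n$, and $N(V_n)\ge N(l_n,r_n)\ge N(J)$. So if $P(V_n)\le s^2q$, some $B_i$ occurs.

For $u,v\in\{0,1\}$ we have
$$s^{u-v}\le1-(1-s)u+(s^{-1}-1)v.$$
This is an equality unless $u=v=1$, when it reads $2\le s+s^{-1}$. Hence, for any fixed interval $A$ with $P(A)\le s^2q$,
$$E\,s^{1_J(X_1)-1_A(X_1)}\le1-(1-s)q+(s^{-1}-1)s^2q=1-(1-s)^2q.\tag{2.1}$$

Condition on a value of $X_i$ for which $P(A_i)\le s^2q$. Then $s^{N(J)-N(A_i)}$ is a product of $n-1$ independent factors that obey (2.1) and one factor, due to $X_i$ itself, that is at most $s^{-1}$. The product is at least $1$ on $B_i$. Applying Markov's inequality, averaging over $X_i$ and summing over $i$, we get
$$\Pr(B_1\cup\cdots\cup B_n)\le ns^{-1}\exp\{-(n-1)(1-s)^2q\}.\tag{2.2}$$
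For large $n$ the exponent is below $-3\log n$, so these bounds are summable. By the Borel–Cantelli lemma, with probability one $P(V_n)>s^2P(J_n)$ for all large $n$. Let $s$ increase to $1$ through a sequence. ∎

THEOREM 2.1. *Let $P$ be of Type I or II and satisfy Conditions 1 and 2. If $a_n\to0$ and $na_n/\log n\to\infty$, then $l_n\to M$ and $r_n\to M$ with probability one. In particular, this holds if $a_n\to0$ and $a_n/(\log\log n/n)^{1/2}\to\infty$.*

PROOF. Take $J_n=(M-2a_n,M)$ or $J_n=(M,M+2a_n)$, on a side from which $f$ tends to $m$. Then $P(J_n)/2a_n\to m>0$, so Lemma 2.1 applies. With probability one,
$$\liminf P(V_n)/2a_n\ge m.\tag{2.3}$$
Suppose that (2.3) holds and that a subsequence of $\xi_n$ tends to a point $x\ne M$ of $[-\infty,+\infty]$. The ratio $P(V_n)/2a_n$ is the average of $f$ over $V_n$. Its upper limit along the subsequence is therefore at most $\bar f(x)$ if $x$ is finite, and at most $\bar f(\alpha)$, by Condition 1, if $x$ is infinite. By Condition 2 either bound is less than $m$, contrary to (2.3). Thus $\xi_n\to M$.

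For the last assertion, note that such a sequence has $na_n\ge n^{1/2}$ for large $n$. ∎

THEOREM 2.2. *Let $P$ be of Type III. For every positive sequence $a_n\to0$, we have $l_n\to M$ and $r_n\to M$ with probability one.*

PROOF. Take $J_n=(M-a_n,M+a_n)$. Then $P(J_n)\ge P\{M\}>0$, and Lemma 2.1 gives $\liminf P(V_n)\ge P\{M\}$ with probability one. If a subsequence of $\xi_n$ tended to $x\ne M$, the corresponding $V_n$ would eventually lie in each neighborhood of $x$. The upper limit of their probabilities would then be at most $P\{x\}$, read as zero for infinite $x$. This is less than $P\{M\}$, a contradiction. Thus $\xi_n\to M$. ∎

Finally, we show why Condition 2 has to be stated. Let
$$f(x)=\begin{cases}\tfrac16,&-1\le x<1,\\[2pt] \tfrac13e^{1-|x|},&\text{otherwise.}\end{cases}$$
This density is right-continuous and of Type I with $M=1$. Its one-sided limits are positive everywhere and it tends to zero in both tails, so the inequality of Condition 1 holds strictly for every $\alpha$ and on either side. Thus $f$ meets all the hypotheses that Wegman states. So does the left-continuous density $f(-x)$, whose mode is $-1$. The two densities differ only at $\pm1$ and define the same distribution, so no estimate can converge to the mode of both. Here Condition 2 fails, since $\bar f(-1)=f(1)$.

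Even without Condition 2, the proof of Theorem 2.1 gives a conclusion, provided that the point $\alpha$ of Condition 1 has $\bar f(\alpha)<m$. With probability one, $l_n$ is bounded and each of its limit points $x$ satisfies $\bar f(x)\ge m$.
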